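# Lifted Rounding Inequalities Halve the Worst-Case Gap for the Integer Knapsack Cover Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a few inequalities can approximate the convex hull of $\{x\in\mathbb Z^n_+: c^Tx\ge b\}$, where $0<c_i<b$. Let $k=\lceil b/\max_i c_i\rceil$. The worst-case relative gap of the linear relaxation is $1/k$. We prove that adding Yaman's $n$ lifted rounding inequalities makes it exactly $1/(2k)$. The worst case remains $1/(2k)$ if all rank-one split cuts and all lifted 2-partition inequalities are added as well. It follows that the split closure of a covering program $Ax\ge b$, $x\in\mathbb Z^n_+$, with $0\le A_{ij}\le b_i$ implies its aggregation closure up to the best possible factor $4/3$. We also consider arbitrary valid inequalities in the original variables, for fixed $k$. No family of size $o(n)$ improves on $1/k$, and for fixed $d\ge1$ the infimum of the worst-case gaps of families of size $O(n^d)$ lies between $1/((8d+4)k)$ and $3/(dk)$.

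**Key words.** integer knapsack cover polyhedron, lifted rounding inequalities, split closure, integrality gap

**AMS subject classifications.** 90C10, 90C57

## 1. Introduction

This paper measures the strength of small families of valid inequalities for the integer knapsack cover polyhedron. Let $N=\{1,\dots,n\}$, and let the capacities and the demand be integers with $0<c_1<\dots<c_n<b$. We consider

$$X=\Big\{x\in\mathbb Z^n_+:\sum_{i\in N}c_ix_i\ge b\Big\}$$

and $PX=\mathrm{conv}(X)$. We call the elements of $X$ *covers* and the defining inequality the *cover constraint*. Throughout, $k=\lceil b/c_n\rceil\ge2$ is the least number of items in a cover.

For a cost vector $w>0$, let $z(w)=\min_{x\in X}w^Tx$. The *gap* of a set $Q$ with $PX\subseteq Q\subseteq\mathbb R^n_+$ is

$$\mathrm{gap}(Q)=\sup_{w>0}\frac{z(w)-\inf_{x\in Q}w^Tx}{z(w)}.$$

Worst-case comparisons of this kind go back to Goemans [9]. Rounding up an optimal vertex shows that the linear relaxation has gap at most $1/k$.

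Pochet and Wolsey [13] describe $PX$ when each capacity divides the next. For general capacities, Yaman [16] studies rounding, residual capacity, lifted rounding, and lifted 2-partition inequalities. With $r_j=b-(\lceil b/c_j\rceil-1)c_j$, the *lifted rounding inequality* of item $j$ is

$$\sum_{i\in N}\Big(r_j\Big\lfloor\frac{c_i}{c_j}\Big\rfloor+\min\{c_i \bmod c_j,\ r_j\}\Big)x_i\ \ge\ r_j\Big\lceil\frac b{c_j}\Big\rceil. \tag{1}$$

This is the mixed integer rounding (MIR) inequality of the cover constraint divided by $c_j$, so it is a split cut [4, 12]. If $c_j$ divides $b$, it is the cover constraint. Yaman shows that these inequalities dominate the residual capacity inequalities and define facets when $c_1=1$, and she reports large savings in branch and bound. She ends by observing that, apart from general rounding inequalities, each of her families has only polynomially many nondominated members, and each member is tight at a point $\lceil b/c_j\rceil e_j$. We ask how much of $PX$ such families can capture.

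Fukasawa and Goycoolea [8] find experimentally that general knapsack cuts seldom improve much on MIR cuts. The closest guarantees that we know are factors of 2. For covering programs with $0\le A_{ij}\le b_i$, Bodur et al. show that the linear relaxation is within a factor 2 of the aggregation closure [3] and of the split closure [2]. These results give no credit to the cuts themselves. Shim, Chopra, and Cao [14] measure the loss from deleting facets of the master knapsack polytope.

For 0/1 knapsack polytopes, polynomially many inequalities in the original variables cannot give arbitrarily good approximations (Faenza and Sanità [7]). In the covering case they cannot give any constant factor (Dudycz and Moldenhauer [5]). For the packing polytope, additional variables remove this obstacle (Bienstock [1]).

We show that the $n$ inequalities (1), together with the cover constraint, have worst-case gap exactly $1/(2k)$. In particular, they always approximate $PX$ within a factor $4/3$. The whole split closure has the same worst case, even with the lifted 2-partition inequalities added. We then determine, within an absolute constant factor, the best gap attainable with $O(n^d)$ inequalities. It is of order $1/(dk)$, so unbounded variables behave quite differently from binary ones.

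Section 2 collects properties of the inequalities (1), and section 3 proves the bound $1/(2k)$. Section 4 shows that this bound is tight and applies it to covering programs. Section 5 treats arbitrary families of polynomial size. Section 6 lists open questions.

## 2. General results on lifted rounding inequalities

In this section and the next, we scale the data so that $b=1$. The arguments hold for real capacities. Put

$$m=k-1,\qquad \eta=\frac1{2m+1}.$$

All capacities are less than $1/m$, and $1/(1+\eta)=1-1/(2k)$.

We identify an item with its capacity and write $[a]$ for the unit vector of item $a$. For a function $f$ and a vector $y$, let $f(y)=\sum_i f(c_i)y_i$. The *surplus* of a cover $y$ is $c^Ty-1$.

*Class $p$* is the interval $[1/(p+1),1/p)$. For $t$ in class $p$, let $r_t=1-pt$, so that $0<r_t\le1/(p+1)\le t$. Within a class, $r_t$ decreases as $t$ increases. Inequality (1) for item $t$ reads $f_t(x)\ge1$, where

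$$f_t(a)=\frac1{p+1}\Big(i+\min\Big\{1,\frac{a-it}{r_t}\Big\}\Big)\qquad\text{for } it\le a\le(i+1)t,\quad i\in\mathbb Z_+ .$$

The function $f_t$ is nondecreasing. It is linear on $[0,r_t]$, equals $1/(p+1)$ on $[r_t,t]$, and satisfies $f_t(it)=i/(p+1)$. Linearity gives

$$\lceil r/s\rceil\, f_t(s)\le f_t(r)+f_t(s)\qquad\text{for } 0<r\le r_t \text{ and } s>0, \tag{2}$$

because $(\lceil r/s\rceil-1)s<r$.

**LEMMA 1.** *Let $v$ be in class $q$ and $t$ in class $p=iq$, where $i$ is a positive integer. If $r_v\le t$, which always holds for $i=1$, then $qf_t(v)+f_t(r_v)\le1$.*

*Proof.* We have $v-it=(r_t-r_v)/q$. If $r_v\ge r_t$, then $qf_t(v)\le p/(p+1)$ and $f_t(r_v)=1/(p+1)$. Otherwise, $(p+1)qf_t(v)=p+1-r_v/r_t$ and $(p+1)f_t(r_v)=r_v/r_t$. ∎

The next lemma gives covers that are nearly tight for many inequalities of one class at once.

**LEMMA 2.** *Let $B$ be a nonempty set of items of class $p$, with $u=\min B$ and $v=\max B$. Let $s$ be an item with $s\le r_u$ or $1/p\le s\le u+r_u$. Then some cover $y$ made of $v$ and $s$ has surplus at most $r_u$ and satisfies $f_t(y)\le1+1/(p+1)$ for all $t\in B$. In the second case, $y$ can be chosen with exactly $p$ items.*

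*Proof.* If $s\le r_u$, take $y=p[v]+\lceil r_v/s\rceil[s]$. Its surplus is less than $s$. For $t\in B$, inequality (2) and Lemma 1 give $f_t(y)\le1+f_t(s)\le1+1/(p+1)$.

In the second case, let $y_i=i[s]+(p-i)[v]$. Then $y_p$ is a cover and $y_0$ is not. Let $y_i$ be the first cover. Its surplus is less than $s-v\le r_u$.

Fix $t\in B$. Both $v$ and $s$ lie in $[t,2t]$. On this interval,

$$1\le(p+1)f_t(a)\le\min\{2,\ 1+(a-t)/r_t\}.$$

Hence $(p+1)f_t(y_{i-1})\le p+(c^Ty_{i-1}-pt)/r_t<p+1$. Exchanging one $v$ for $s$ adds at most 1 to the left-hand side. ∎

**LEMMA 3.** *Suppose that the capacities of $y_0,\dots,y_\ell\in\mathbb Z^n_+$ form a decreasing arithmetic progression, that $y_i$ is a cover, and that $y_\ell$ is not. Then some $y_j$ is a cover whose surplus is at most $1/(i+1)$ times that of $y_0$.*

*Proof.* Let $y_j$ be the last cover, $\sigma$ its surplus, and $D$ the step of the progression. Then $j\ge i$ and $\sigma<D$. The surplus of $y_0$ is $\sigma+jD\ge(i+1)\sigma$. ∎

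## 3. The gap of the lifted rounding inequalities

Let $LR$ be the set of $x\in\mathbb R^n_+$ that satisfy the cover constraint and the $n$ inequalities (1). In this section, we bound its gap. The main step shows that certain averages of these inequalities are nearly tight at a cover built from prescribed items.

We call $T$ *admissible* if it is a single class $p$ with $m<p<2m$, or the union of classes $m$ and $2m$.

**PROPOSITION 1.** *Let $T$ be admissible, let $S$ be a set of items that meets $T$, and let $\mu$ be a probability vector on $S$. Put $\mu_0=\mu(S\setminus T)$ and*

$$g(a)=\mu_0a+\sum_{t\in S\cap T}\mu_tf_t(a).$$

*Then some cover $y$ made of items of $S$ satisfies $g(y)\le1+\eta$.*

*Proof.* Call such a cover *good*, and suppose that there is none.

**Case 1: $B=S\cap T$ lies in a single class $p$.** Let $u=\min B$, $\beta=1-\mu_0$, and $\delta=\beta/(p+1)+\mu_0r_u$. Since $f_t(u)=1/(p+1)$ for all $t\in B$, we have $pg(u)=1-\delta$. The cover $(p+1)[u]$ is not good, so $\mu_0>0$ and

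$$\delta<\frac{1-p\eta}{p+1}\le\eta .$$

Choose $s\in S\setminus T$. A cover as in Lemma 2 has $g(y)\le1+\delta$ and would be good. As $s$ is not in class $p$, two possibilities remain.

*(a) $s>u+r_u$.* Since $u+r_u=1-(p-1)u\ge1/p$, we have $p>m$. Moreover, $s<2/(p+1)\le 2u$. For $p<2m$ this follows from $s<1/m$. For $p=2m$, item $s$ is not in class $m$, and so $s<1/(m+1)<2/(p+1)$.

Let $y_i=i[s]+(p+1-2i)[u]$ for $0\le i\le\ell=\lfloor(p+1)/2\rfloor$. Then $f_t(y_i)\le1$ for all $t\in B$, so it suffices to find among these a cover with surplus at most $\eta$.

If $y_\ell$ is a cover, then $p$ is even, and the surplus is less than

$$\frac p{p+1}+\frac1p-1=\frac1{p(p+1)}\le\eta.$$

Otherwise, we apply Lemma 3. The vector $y_1$ is a cover, and $y_0$ has surplus less than $1/p<2\eta$. Either way, we obtain a good cover.

*(b) $r_u<s<1/(p+1)$.* Let $y_i=i[s]+(p+1-i)[u]$ for $0\le i\le p+1$. Then $f_t(y_i)\le1$ for all $t\in B$. The vector $y_1$ is a cover, $y_{p+1}$ is not, and $y_0$ has surplus less than $u$. Lemma 3 gives a cover with surplus less than $u/2$. It is not good, so $\mu_0u>2\eta$.

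Thus $u>1/(m+1)$, which means that $p=m$. Also, $\mu_0(1-r_u)=\mu_0mu>2m\eta=1-\eta$, that is,

$$\beta+\mu_0r_u<\eta. \tag{3}$$

The surplus of $y_1$ is less than $s$, so $s>\eta$. Since $s$ is not in class $2m$, it follows that $s\ge1/(2m)$. If $y_2$ were a cover, Lemma 3 would give surplus less than $u/3<\eta$. So $y_2$ is not a cover, that is, $2s-u<r_u$.

Now consider $2i[s]+(m-i)[u]$ for $i=0,\dots,m$. The last of these vectors is a cover and the first is not. The first cover $y$ among them has surplus less than $r_u$. It has at most $2m$ items, none larger than $u$, so $f_t(y)\le2$ for all $t\in B$. By (3), it is good.

**Case 2: $S\cap T=A\cup B$, with $A$ in class $m$, $B$ in class $2m$, and both nonempty.** Let $t=\min A$, $u=\min B$, $\alpha=\mu(A)$, and $\beta=\mu(B)$.

We say that a cover $y$ has *excess* $(\xi_A,\xi_B,\xi_0)$ if

- $f_{t'}(y)\le1+\xi_A$ for all $t'\in A$,
- $f_{u'}(y)\le1+\xi_B$ for all $u'\in B$, and
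- its surplus is at most $\xi_0$.

Then $g(y)\le1+\alpha\xi_A+\beta\xi_B+\mu_0\xi_0$. In particular, excess $(0,\eta,\eta)$ is good. We repeatedly use the bounds $f_{t'}(a)\le1/(m+1)$ for $a\le t$, $f_{u'}(a)\le\eta$ for $a\le u$, and $f_{u'}(a)\le2\eta$ for $a\le2u$.

If $t\le2\eta$, then $t\le 2u$, and $(m+1)[t]$ has excess $(0,\eta,\eta)$. So $t>2\eta$, and $r_{t'}\le r_t<\eta\le u$ for all $t'\in A$. Lemma 1 now gives

$$mf_{u'}(t')+f_{u'}(r_{t'})\le1\qquad\text{for all } t'\in A,\ u'\in B. \tag{4}$$

Hence $m[t]+[u]$ is a cover with excess $(0,\eta,u-r_t)$. It is not good, so

$$\mu_0(u-\eta-r_t)>\alpha\eta,$$

and in particular $\mu_0>0$. We multiply by $2m$ and use $2m(u-\eta)=\eta-r_u$, $2m\eta=1-\eta$, and $\alpha+\beta+\mu_0=1$. This yields

$$\alpha+\beta\eta+\mu_0(r_u+2mr_t)<\eta .$$

Therefore excess $(1,\eta,r_u+r_t)$ is also good.

Choose $s\in S\setminus T$. Then $s<\eta$ or $1/(2m)\le s<1/(m+1)$. We exhibit a good cover in each of five ranges.

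*(a) $s<r_t$.* Choose $v\in A\cup B$ with $r_v$ smallest, and let $q\in\{m,2m\}$ be its class. The cover $y=q[v]+\lceil r_v/s\rceil[s]$ has surplus less than $r_t$. For $u'\in B$, inequality (2) and Lemma 1 give $f_{u'}(y)\le1+f_{u'}(s)\le1+\eta$.

For $t'\in A$, we have $qf_{t'}(v)\le2m/(m+1)$. This follows from Lemma 1 if $v\in A$, and from $v\le t$ if $v\in B$. By (2), the copies of $s$ contribute at most $2/(m+1)$. So $y$ has excess $(1,\eta,r_t)$.

*(b) $r_t\le s<\eta$.* By (4), the cover $m[t]+[s]$ has excess $(0,\eta,\eta)$.

In the remaining ranges, $1/(2m)\le s<1/(m+1)$. Thus $s<t$ and $s<2u$.

*(c) $s\le u+r_u$.* Lemma 2, applied to $B$, gives a cover with $2m$ items, none larger than $t$. It has excess $(1,\eta,r_u)$.

*(d) $u+r_u<s\le u+r_u+r_t$.* The cover $[s]+(2m-1)[u]$ has excess $(1,0,r_t)$.

*(e) $s>u+r_u+r_t$.* Let $y_i=i[s]+(m-i)[t]+[u]$ for $0\le i\le m$. These vectors have $m+1$ items, none larger than $t$, so $f_{t'}(y_i)\le1$ for $t'\in A$. By (4) and monotonicity, $f_{u'}(y_i)\le1+\eta$ for $u'\in B$.

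Since $2u+r_u\ge1/m>t$, we have $c^Ty_1>1-t+2u+r_u>1$. On the other hand, $c^Ty_m<m/(m+1)+1/(2m)\le1$. Lemma 3 gives a cover with surplus less than $u/2<\eta$. It has excess $(0,\eta,\eta)$. ∎

To choose the multipliers $\mu$, we use Nash's theorem on symmetric games [11] in the following form. For every real square matrix $M$, there is a probability vector $\mu$ such that $(M\mu)_i=\max_l(M\mu)_l$ whenever $\mu_i>0$.

**THEOREM 1.** *For every instance, $\mathrm{gap}(LR)\le1/(2k)$. Equivalently, $\frac{2k}{2k-1}LR\subseteq PX$.*

*Proof.* Fix $w>0$. Let $j^*$ minimize $w_j/c_j$, and let $p\ge m$ be the class of $c_{j^*}$. If $p>2m$, then $p+1$ copies of this item form a cover of capacity less than $1+1/p\le1+\eta$. In this case the cover constraint alone gives $w^Tx\ge z(w)/(1+\eta)$.

Otherwise, let $T$ be the admissible set containing $c_{j^*}$. Let $F_j=f_{c_j}$ if $c_j\in T$, and let $F_j$ be the identity otherwise. Apply Nash's theorem to the matrix $M_{ij}=F_j(c_i)/w_i$, and put

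$$g=\sum_{j\in N}\mu_jF_j,\qquad \lambda=\max_{i\in N}\frac{g(c_i)}{w_i}.$$

Let $S$ be the set of items that attain this maximum. It contains the support of $\mu$. It also meets $T$: either $\mu$ has mass in $T$, or $g$ is the identity and $c_{j^*}\in S$.

Proposition 1 gives a cover $y$ made of items of $S$, with

$$z(w)\le w^Ty=g(y)/\lambda\le(1+\eta)/\lambda.$$

Every $x\in LR$ satisfies $w^Tx\ge g(x)/\lambda\ge1/\lambda$. This proves the bound on the gap. By continuity, $(1+\eta)w^Tx\ge z(w)$ also holds for $w\ge0$. The inclusion follows, since every valid inequality $w^Tx\ge w_0$ of $PX$ has $w\ge0$. ∎

As $z(w)\le kw_n$, we also obtain an additive bound.

**COROLLARY 1.** *For every $w>0$, $z(w)-\min_{x\in LR}w^Tx\le w_n/2$.*

## 4. Split cuts and lifted 2-partition inequalities

In this section, we show that Theorem 1 is tight, even for a much stronger relaxation. We return to integer data and keep the notation $m=k-1$ and $[a]$.

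The *split closure* $SC(P)$ of a polyhedron $P$ is the intersection of the sets

$$\mathrm{conv}\big(P\setminus\{x:\pi_0<\pi^Tx<\pi_0+1\}\big)$$

over all integer $(\pi,\pi_0)$ [4]. The split closure of the linear relaxation of $X$ satisfies all rounding and lifted rounding inequalities.

We also recall the nondominated lifted 2-partition inequalities [16, (37)]. Let $l<j$, $\rho=r_j\bmod c_l$, and $\kappa=\lceil r_j/c_l\rceil$. Suppose that $r_j<c_j$, $\rho>0$, and $\kappa\le\lfloor c_j/c_l\rfloor$. The inequality is

$$\begin{aligned}&\sum_{i<l}\min\Big\{\frac{c_i}\rho,\kappa\Big\}x_i+\sum_{l\le i<j}\min\Big\{\Big\lceil\frac{c_i}{c_l}\Big\rceil,\frac{c_i}\rho,\kappa\Big\}x_i\\&\qquad+\sum_{i\ge j}\Big(\kappa\Big\lfloor\frac{c_i}{c_j}\Big\rfloor+\min\Big\{\frac{c_i\bmod c_j}\rho,\kappa\Big\}\Big)x_i\ \ge\ \kappa\Big\lceil\frac b{c_j}\Big\rceil .\end{aligned}\tag{5}$$

**THEOREM 2.** *For every $k\ge2$ and $\epsilon>0$, there is an instance with $\lceil b/c_n\rceil=k$ for which the split closure of the linear relaxation, intersected with all inequalities (5), has gap greater than $1/(2k)-\epsilon$.*

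*Proof.* Fix a large integer $h$, and let $L$ be much larger. Take small items $L-h,\dots,L-1$ of cost 1 and a large item $L^2$ of cost 2. Let $b=mL^2+L$.

A cover with exactly $m$ large items needs two small items. A cover with fewer large items needs more than $L$ small items. Hence $z(w)=2k$. Put

$$y^i=m[L^2]+[L-i],\qquad x^i=\Big(1+\frac1h\Big)y^i,\qquad \bar x=\frac1h\sum_{i=1}^hx^i .$$

Then $w^T\bar x=(1+1/h)(2k-1)$. It suffices to show that $\bar x$ belongs to the stated relaxation for large $L$.

*Inequalities (5).* Let $j$ be the large item and $c_l=L-i$. Then $r_j=L$, $\rho=i$, and $\kappa=2$. Item $l$ has coefficient 1, and all other items have coefficient 2. At $\bar x$, the left-hand side is $(1+1/h)(2k-1/h)\ge2k$, as required.

If $j$ is a small item, the large item alone contributes at least $(1+1/h)\kappa m\lfloor L^2/c_j\rfloor$. This suffices, because $m\lfloor L^2/c_j\rfloor/\lceil b/c_j\rceil\to1$ as $L\to\infty$.

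*Split cuts.* By convexity, it is enough to treat each $x^i$. We work in the plane of the two items of $y^i$, where $y^i=(1,m)$. The section of the linear relaxation by this plane is

$$R=\{x\in\mathbb R^2_+:(L-i)x_1+L^2x_2\ge b\}.$$

There is a $\delta>0$, independent of $L$, such that $R$ contains the disc of radius $\delta$ around $x^i$ for all large $L$.

Consider a strip $\pi_0<\pi^Tx<\pi_0+1$ that contains $x^i$, with $\pi\in\mathbb Z^2$. If $\|\pi\|\ge1/\delta$, then $x^i$ lies between two points of the disc that are outside the strip.

Only finitely many strips remain, and they do not depend on $L$. For each of them, choose $v=\pm(\pi_2,-\pi_1)$ so that

$$D=(L-i)v_1+L^2v_2=|(L-i)\pi_2-L^2\pi_1|.$$

Since $\pi\ne0$, we have $D\to\infty$. So $y'=y^i+(i/D)v$ tends to $y^i$, and it satisfies the cover constraint with equality. For large $L$, we have $y'\in R$ and $y'\le x^i$.

The point $y'$ is outside the strip, because $\pi^Ty'=\pi^Ty^i$ is an integer. The ray from $y'$ through $x^i$ stays in $R$ and eventually leaves the strip. Again, $x^i$ lies between two points of $R$ outside the strip. ∎

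Theorems 1 and 2 extend to several rows. For $P=\{x\in\mathbb R^n_+:Ax\ge b\}$, the *aggregation closure* [3] is

$$\mathcal A(P)=\bigcap_{\lambda\ge0}\mathrm{conv}\{x\in\mathbb Z^n_+:\lambda^TAx\ge\lambda^Tb\}.$$

The results of [3] give the following inclusion with 2 in place of $4/3$.

**COROLLARY 2.** *If $0\le A_{ij}\le b_i$ for all $i$ and $j$, then $\frac43SC(P)\subseteq\mathcal A(P)$. The constant cannot be decreased.*

*Proof.* Let $x\in SC(P)$, and let $\lambda\ge0$ satisfy $\lambda^Tb>0$. Scale the aggregated row to $c^Tx\ge1$, so that $0\le c_i\le1$. We may discard variables with $c_i=0$ and merge variables with equal capacities. The point $x$ satisfies $c^Tx\ge1$ and the MIR inequalities $f_t(x)\ge1$ of this row.

Let $\sigma$ be the component of $x$ on the item of capacity 1, with $\sigma=0$ if there is no such item. If $\sigma\ge1$, then $x$ is in the integer hull of the row. Otherwise, let $x'$ consist of the other components. As $f_t(1)=1$, the point $x'/(1-\sigma)$ lies in the set $LR$ of the other items. By Theorem 1, $\frac43x'/(1-\sigma)$ is in their integer hull. So $\frac43x$ dominates a convex combination of covers.

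Theorem 2 with $k=2$ shows tightness, already for one row. ∎

## 5. Families of polynomial size

In this section, we allow arbitrary valid inequalities and restrict only their number. A *relaxation of size $s$* is defined by $x\ge0$ and at most $s$ further valid inequalities in the variables $x$.

We begin with the upper bound. Its proof groups items by cost, as is customary in knapsack approximation (see, e.g., [7]). It also uses the structure of basic solutions of multiple-choice knapsack relaxations [15].

**THEOREM 3.** *For all $k\ge2$, integers $d\ge1$, and $\epsilon>0$, there is a constant $C$ such that every instance with $\lceil b/c_n\rceil=k$ has a relaxation of size $Cn^d$ and gap at most $3/(dk)+\epsilon$.*

*Proof.* Scale $b$ to 1, and let $\zeta=3/(dk)$. To each $w>0$ with $z(w)=1$ we assign a valid inequality $\psi^Tx\ge1-\zeta-\epsilon$ with $\psi\le w$. We then show that $O(n^d)$ valid inequalities dominate all of these.

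*Blocks.* Replace each $w_i$ by the least cost of covering the demand $c_i$. This does not increase $w$, preserves $z(w)=1$, and makes $w$ nondecreasing with $w_i\le1$.

An item $j$ with the least ratio $w_j/c_j$ has $w_j\le c_j$. Hence $w_i\le\lceil c_i/c_j\rceil c_j<2/m$ for all $i$, and so $w_i\le\min\{1,2/m\}\le3/k$. The *blocks*

$$I_a=\{i:a\zeta<w_i\le(a+1)\zeta\},\qquad a=0,\dots,d-1,$$

therefore partition $N$ into intervals. Let $R=\max_{i\in I_0}c_i/w_i$, with $R=0$ if $I_0=\emptyset$.

For a nonempty block $I_a$ with $a\ge1$, let $h_a$ be its largest capacity, and put $\Delta_i=h_a-c_i$ for $i\in I_a$. For $0\le\delta\le\infty$, let $\phi_a(\delta)$ be the minimum of $\sum_i\lambda_iw_i$ over the probability vectors $\lambda$ on $I_a$ with $\sum_i\lambda_i\Delta_i\le\delta$. The function $\phi_a$ is convex and nonincreasing, with values in $[\zeta,1]$, and $\phi_a(\Delta_i)\le w_i$.

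For any list $a_1,\dots,a_\ell\ge1$ of nonempty blocks and any $\delta_1,\dots,\delta_\ell,\xi\ge0$, we claim that

$$\sum_\nu(h_{a_\nu}-\delta_\nu)+R\xi\ge1\quad\Longrightarrow\quad\sum_\nu\phi_{a_\nu}(\delta_\nu)+\xi\ge1-\zeta. \tag{6}$$

Consider the linear program that covers the demand at least cost, using one probability vector on each $I_{a_\nu}$ and a variable $\xi\ge0$ of unit cost and capacity $R$. A basic optimal solution has at most $\ell+1$ positive variables. So there are two possibilities.

- All the probability vectors are integral. We replace $\xi$ by copies of an item that attains $R$, rounding up their number (or drop $\xi$ if $R=0$).
- We have $\xi=0$, and just one vector is fractional, with two positive entries. We take the larger of these two items.

Either way, we get a cover at an extra cost of at most $\zeta$. This proves (6).

*The inequality.* Let $M=\lceil1/\zeta\rceil$. Choose $\tau>0$ so that $1/\tau$ and $\zeta/\tau$ are integers and $(M+2)M\tau\le\epsilon$. Let $G$ consist of $\infty$ and the numbers

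$$j\tau(\sigma^++R),\qquad 1\le j\le1/\tau,\qquad \sigma=h_{a_1}+\dots+h_{a_\ell}-1,$$

where the list $a_1,\dots,a_\ell$ ranges over all lists with $0\le\ell\le M$, and $\sigma^+=\max\{\sigma,0\}$. Let $\hat\Delta_i$ be the least element of $G$ that is at least $\Delta_i$. Define

$$\psi_i=c_i/R\quad(i\in I_0),\qquad \psi_i=\tau\lfloor\phi_a(\hat\Delta_i)/\tau\rfloor\quad(i\in I_a,\ a\ge1).$$

Then $\psi\le w$, and $\psi_i\ge\zeta$ outside $I_0$.

To check validity, let $x$ be a cover. List its items outside $I_0$, with repetitions, as $i_1,\dots,i_\ell$, and let $a_1,\dots,a_\ell$ be their blocks. Put $\xi=\sum_{i\in I_0}\psi_ix_i$. We may assume $\ell\le M$ and $\xi\le1$, since otherwise $\psi^Tx\ge1$. With $\sigma=\sum_\nu h_{a_\nu}-1$, feasibility gives

$$0\le\sum_\nu\Delta_{i_\nu}\le\sigma+R\xi\le\sigma^++R.$$

Thus $\hat\Delta_{i_\nu}\le\Delta_{i_\nu}+\tau(\sigma^++R)$ and $\sigma^+\le\sigma+R\xi$. Put $\theta=M\tau$ and $\delta_\nu=\hat\Delta_{i_\nu}/(1+\theta)$. It follows that $\sum_\nu\delta_\nu\le\sigma+R(\xi+\theta)$, so (6) applies with $\xi+\theta$ in place of $\xi$. By convexity,

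$$\phi_{a_\nu}(\delta_\nu)\le\phi_{a_\nu}(\hat\Delta_{i_\nu})+\theta\le\psi_{i_\nu}+\tau+\theta.$$

Hence $\psi^Tx\ge1-\zeta-(M+2)\theta\ge1-\zeta-\epsilon$.

*Counting.* There are $O(n^{d-1})$ choices of blocks. Fix one. The *type* of an item $i\notin I_0$ consists of its block and the outcomes of the comparisons $\Delta_i\le j\tau(\sigma^++R)$. The number of types is bounded in terms of $k$, $d$, and $\epsilon$. Items of the same type have the same coefficient, which is one of at most $1/\tau$ values.

As $R$ increases, each of the $O(n)$ comparisons changes its outcome at most once. So there are $O(n)$ assignments of types to items. Altogether, there are $O(n^d)$ possibilities for the blocks and the coefficients outside $I_0$.

On $I_0$, the coefficients are a multiple of $c$. For each possibility that occurs, we keep only the valid inequality with the smallest nonnegative multiple. ∎

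For the lower bound, we exhibit many points, few of which can be cut off by any single valid inequality. This is the approach of [7] and [10]. The counting step is the sunflower argument of Erdős and Rado [6].

**THEOREM 4.** *Let $k\ge2$ and $\epsilon>0$, and let $d\ge0$ be an integer. There is a constant $C>0$ and there are instances with $\lceil b/c_n\rceil=k$ and arbitrarily large $n$ for which every relaxation of size $Cn^{d+1}$ has gap at least*

$$\frac1k-\epsilon\quad\text{if } d=0,\qquad\qquad\frac1{(8d+4)k}-\epsilon\quad\text{if } d\ge1 .$$

*Proof.* We use integers $K$ and $p$ that depend only on $k$, $d$, and $\epsilon$. For large $h$, put $H=K^{h+1}$, and let $t_j=H-K^j$ and $s_j=K^j-1$ for $j=1,\dots,h$.

*The case $d=0$.* Take the items $1,t_1,\dots,t_h$ and the demand $b=mH$, with $K\ge k$. Let

$$x^j=m[t_j]+mK^{j-1}[1].$$

Inequality (1) for $t_j$, scaled to right-hand side 1, has positive coefficients, and its value at $x^j$ is $(m+1/K)/k$.

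For $j_1<\dots<j_p$, the sum of the $x^{j_i}$ dominates the sum of the $p-1$ covers $m[t_{j_i}]+mK^{j_i}[1]$ with $i<p$. So the average of any $p$ of the points $\frac p{p-1}x^j$ lies in $PX$, and a valid inequality cuts off fewer than $p$ of them. A relaxation of size $h/p$ therefore contains one of these points. Its gap is at least

$$1-\frac p{p-1}\cdot\frac{m+1/K}k,$$

which tends to $1/k$ as $p$ and $K$ grow.

*The case $d\ge1$.* Put $q=2d+1$, $W=4(d+1)$, and $K=kW$. Take the items $1$, $s_1,\dots,s_h$, $t_1,\dots,t_h$, and $KH$, with demand $b=mKH+H$. For each $q$-subset $J$ of $\{1,\dots,h\}$, let

$$x^J=m[KH]+\frac1q\sum_{j\in J}\big([s_j]+[t_j]\big)+\frac dq[1].$$

We first show that $x^J$ is far from $PX$. Let $D_j=1+|J\cap\{1,\dots,j\}|$, so that $1\le D_j\le W/2$. Define $w$ by giving the items $1$, $s_j$, $t_j$, and $KH$ the costs $1$, $D_{j-1}$, $W-D_j$, and $W$, respectively.

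Suppose that a cover costs less than $kW=K$. It then has fewer than $K$ items, so it contains exactly $m$ copies of $KH$. Its other items cover $H$ at a cost below $W$. They include at most one item $t_j$ because of their cost, and at least one because of their number.

The rest must cover $K^j$ at a cost below $D_j$. They include no $s_i$ with $i>j$, and they cannot all have capacity at most $K^{j-1}$. So they include $s_j$ and at least one more item. But then they cost at least $D_{j-1}+1\ge D_j$, a contradiction.

Hence $z(w)\ge kW$, whereas

$$w^Tx^J=kW-1+\frac dq=kW\Big(1-\frac1{4qk}\Big).$$

Let $\hat x^J=\frac{pq}{pq-1}x^J$. For large $p$, a relaxation that contains any $\hat x^J$ has gap at least $1/(4qk)-\epsilon$.

Next, suppose that $J_1,\dots,J_p$ contain a common set $E$ with $|E|\le d$ and are pairwise disjoint outside $E$. Let $U=\bigcup_iJ_i\setminus E$. Consider the following covers:

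- $m[KH]+[t_j]+[s_j]+[1]$, with weight $1/q$, for each $j\in E$;
- $m[KH]+[t_j]+[s_{j'}]$, with weight $1/(pq)$, for each pair $j<j'$ of consecutive elements of $U$.

Their total weight is $1-1/(pq)$, and their weighted sum is at most the average of the $x^{J_i}$. So the average of the $\hat x^{J_i}$ lies in $PX$.

Let $\mathcal J$ be the family of sets $J$ for which $\hat x^J$ violates a given valid inequality. Fix $E$ with $|E|\le d$, and take a maximal collection of members of $\mathcal J$ that contain $E$ and are pairwise disjoint outside $E$. We have just shown that it has fewer than $p$ members. By maximality, every member of $\mathcal J$ that contains $E$ also contains one of at most $pq$ elements outside $E$.

Starting from $E=\emptyset$ and repeating this step $d+1$ times, we obtain at most $(pq)^{d+1}$ sets of size $d+1$ such that every member of $\mathcal J$ contains one of them. Thus $|\mathcal J|\le(pq)^{d+1}h^{q-d-1}$. Cutting off all $\binom hq$ points therefore takes $\Omega(h^{d+1})$ inequalities, and $n=2h+2$. ∎

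The case $d=0$ shows that the bound $1/k$ for the linear relaxation is tight. It also shows that any fixed improvement of this bound needs $\Omega(n)$ inequalities, which is the order of the family (1).

Finally, we return to Yaman's observation on the points $\lceil b/c_j\rceil e_j$. Inequalities that are tight at these points cannot reach the gaps of Theorem 3 for large $d$, however many are used.

*Example 1.* Let $a\ge2$ and $L\ge3a+1$ be integers. Take $c=(2L+1,3L+1)$ and $b=6aL+3a+1$. Then

$$X=\{x\in\mathbb Z^2_+:2x_1+3x_2\ge6a+1\},\qquad k=2a+1.$$

The points $(3a-1,1)$ and $(2,2a-1)$ are covers. So a valid inequality $\alpha^Tx\ge\alpha_0$ that is tight at $(3a+1,0)$ has $\alpha_2\ge2\alpha_1$, and one that is tight at $(0,2a+1)$ has $\alpha_1\ge\alpha_2$. The point $y=(3,2a-2)$ satisfies all inequalities of both kinds.

Moreover, $c^Ty/b\to1$ as $L\to\infty$. With $w=(2,3)$, we have $w^Ty=6a$ and $z(w)=6a+1$. So for odd $k\ge5$, these inequalities and the cover constraint have worst-case gap at least $1/(3k-2)$.

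## 6. Conclusion

One lifted rounding inequality per item reduces the worst-case gap of the integer knapsack cover relaxation from $1/k$ to $1/(2k)$. Neither the remaining rank-one split cuts nor the lifted 2-partition inequalities improve this guarantee, although they may help on particular instances. With $O(n^d)$ arbitrary inequalities, the best attainable gap is of order $1/(dk)$.

Theorems 3 and 4 leave a factor of at most 36 between the two bounds, and the constant $C$ in Theorem 3 is very large. We do not know whether another family of $O(n)$ inequalities has worst-case gap below $1/(2k)$. We also do not know the exact worst-case gap of the inequalities that are tight at the points $\lceil b/c_j\rceil e_j$. For odd $k\ge5$, together with the cover constraint, it lies between $1/(3k-2)$ and $1/(2k)$.
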